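# Selecting the Elimination Rules Can Elect Anyone in a Large Impartial-Culture Election

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Zhou and Xu introduced election control by selecting rules and suggested extending it to iterative elections. We study this extension. The votes are fixed, each round eliminates a candidate of lowest score, and a chair who has seen the votes selects the scoring rule of each round. For $m$ candidates we give a set of $m^{O(1)}$ rules, independent of the votes, with the following properties. 1) If there are $n\ge m^{27}$ independent, uniformly random votes, then with probability $1-O(m^{-1/4})$ *every* candidate can be made the winner, however ties are broken. A randomized polynomial-time algorithm finds the rules. 2) In the same model, almost every committee of any fixed size can be elected as $m\to\infty$. 3) On arbitrary votes, the control problem for the same set of rules is NP-hard under randomized reductions.

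## 1 Introduction

Elections turn the preferences of many agents into one decision, and this decision should depend on the voters more than on the organizer. The study of election control, begun by Bartholdi, Tovey and Trick [3], asks how much an organizer can achieve and whether computational complexity stands in the way.

Our starting point is *control by selecting rules*, proposed by Wang, Zhou and Xu [21]. Their chair assigns a rule to each layer of votes so that enough voters accept a given candidate. They prove worst-case hardness results, treating the satisfaction produced by each rule as an arbitrary input. As future work they name unique winners computed from actual votes, destructive control, committees, and iterative elections. Uncertainty about the rule was studied earlier by Baumeister, Roos and Rothe [4] and by Elkind and Erdélyi [10].

We consider *iterative elections*, in which a scoring rule eliminates one candidate per round. The Hare, Coombs and Baldwin rules are the standard examples, and Elkind and Lipmaa [11] studied protocols that change the rule between stages. Elimination is often recommended as a protection. For the three standard examples it makes manipulation and control by tie-breaking NP-hard (see [2,6,9,14]).

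We ask *how many candidates the chair can elect in a typical election*. Saari showed that specially constructed profiles have very different outcomes under different scoring rules and on different subsets of the candidates [18,19]. The closest probabilistic work we know is by Merlin, Tataru and Valognes [17], who compute how often the rules agree with three candidates. A chair who sets an *agenda* is known to be able to reach any outcome in several spatial and random models [5,13,16]. Our chair has no agenda to set. All remaining candidates compete in each round, under an anonymous, neutral and monotone rule.

In summary, this chair can nevertheless elect anyone in almost every election with many candidates and sufficiently many voters. This includes the candidates with the lowest plurality score and the lowest Borda score. The reason is that selecting rules can simulate deleting candidates: the chair reduces the field to a set in which her favorite is the Condorcet winner. She can do so efficiently, although the problem is hard in the worst case. Table 1 lists the results. Section 2 gives the definitions, Section 3 the proofs, and Section 4 some open problems.

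**Table 1.** Results for the rule set of Section 2.1. Random votes are independent and uniform, and there are $n\ge m^{27}$ of them.

| Votes | Target | Result |
|---|---|---|
| Random | each of the $m$ candidates | all are efficiently electable with probability $1-O(m^{-1/4})$ [Theorem 1] |
| Random | a given committee of fixed size $r$ | efficiently electable with probability $1-O(m^{-1/(32r^2)})$ [Theorem 1] |
| Arbitrary | a given candidate | NP-hard under randomized reductions [Theorem 2] |

## 2 Preliminaries

An election $(C,V)$ consists of $m$ candidates and $n$ votes, each a linear order on $C$. A *scoring rule* specifies, for each $2\le k\le m$, a vector $s_1\ge\dots\ge s_k$ with $s_1>s_k$. We write $S$ for the set of remaining candidates, and always put $k=|S|$. In a round, each vote gives $s_i$ points to its $i$-th candidate within $S$, and a candidate of lowest total score is eliminated.

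The vector of *$h$-approval* has $h$ ones followed by zeros. Plurality is the case $h=1$, and veto is the case $h=k-1$. The Borda vector is $(k-1,\dots,1,0)$. The Borda score of $c$ exceeds the average by half the sum of the majority margins of $c$ over the other members of $S$. So Borda never eliminates a candidate for whom this sum is positive.

### 2.1 Problem Definition

> **Iterative Election Control by Selecting Rules (IECSR)**
>
> **Input:** An election $(C,V)$, a set $R$ of scoring rules, and a nonempty set $K\subseteq C$.
>
> **Question:** Can rules from $R$ be assigned to the first $m-|K|$ rounds so that, however ties are broken, exactly the candidates in $K$ remain?

Such an assignment *elects* $K$. The case $K=\{p\}$ is constructive control with a unique winner, and electing someone else gives destructive control. All rounds use the same votes. If there are several layers of votes whose scores are added, the chair can use one rule on all layers of a round, which gives the problem above for the pooled votes.

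We now define our rules. Put
$$L=\lfloor(\log_2 m)/24\rfloor,\qquad I=\{L+1,\dots,2L\},\qquad u_j=4^{-j},\qquad h_j=\lceil u_jk\rceil .$$
Then $m^{-1/6}\le u_j\le m^{-1/12}$ for $j\in I$. For a positive integer $Q$, the set $R_{m,Q}$ contains the following rules.

- **(R1)** Borda.
- **(R2)** The nonzero combinations
$$w_0\lceil\sqrt m\rceil\cdot\text{plurality}+\sum_{j\in I}w_j2^j\cdot(h_j\text{-approval}),$$
where $w_0\in\{0,1\}$ and $w_j\in\{0,1/Q,2/Q,\dots,2\}$.
- **(R3)** For each $t\in\{1/(5m),2/(5m),\dots,1/5\}$, the rule
$$\Big(1+t\,\frac{k+2}{k-2}\Big)\cdot\text{plurality}+\Big(1-t\,\frac{k+2}{k-2}\Big)\cdot\text{veto}$$
for $k\ge3$, and plurality for $k=2$.

For fixed $Q$ there are $m^{O(1)}$ rules. Theorem 1 uses (R1) and (R2), and Theorem 2 uses (R3).

### 2.2 Random Elections

Under *impartial culture* the votes are independent and uniformly random. Equivalently, voter $i$ draws $U^{(i)}$ uniformly from $[0,1]^C$ and ranks the candidates by increasing coordinate. Inner products and norms of functions are taken in $L^2([0,1]^C)$.

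Let $\mathbf 1_{S,c,h}(U)$ indicate that $c$ is among the first $h$ members of $S$, and put
$$D^h_{S,e,c}=\mathbf 1_{S,e,h}-\mathbf 1_{S,c,h}.$$
For a mean-zero function $f$ let $\xi_n(f)=n^{-1/2}\sum_i f(U^{(i)})$. Thus $\sqrt n\,\xi_n(D^h_{S,e,c})$ is the lead of $e$ over $c$ under $h$-approval.

In the *Gaussian model*, $\xi_n$ is replaced by the centered Gaussian process $\xi$ with $\mathbb E\,\xi(f)\xi(f')=\langle f,f'\rangle$. This process is linear, and its restrictions to orthogonal subspaces are independent.

Besides Chernoff–Hoeffding bounds we use Gaussian concentration [7]. If $F$ is $\ell$-Lipschitz and $G$ is a standard Gaussian vector, then
$$\Pr\big(|F(G)-\mathbb EF(G)|>y\big)\le2e^{-y^2/(2\ell^2)}.$$

## 3 Average-Case and Worst-Case Complexity

**Theorem 1.** *For every $r\ge1$ there are an integer $Q$ and a randomized polynomial-time algorithm with the following property. Fix $K\subseteq C$ with $|K|=r$, and draw $n\ge m^{27}$ votes from impartial culture. Given the votes, the algorithm outputs an assignment of rules from $R_{m,Q}$ that elects $K$, except with probability $O(\varepsilon_m)$. Here $\varepsilon_m=m^{-5/4}$ if $r=1$, and $\varepsilon_m=m^{-1/(32r^2)}$ if $r\ge2$.*

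*In particular, with probability $1-O(m^{-1/4})$ the algorithm succeeds for each of the $m$ candidates on the same votes.*

We describe each candidate by a signature of $\Theta(\log m)$ approval scores. Once a few unusually weak candidates are gone, each typical candidate is the unique loser under a rule suited to its signature. The chair can then remove typical candidates at will.

The obstacle is a minority of unusually strong candidates. To remove them, she keeps those typical candidates whose presence takes the most first places from this minority. The effects are individually small, but together they make all strong candidates plurality losers. Finally she keeps only candidates beaten by $K$, and applies Borda.

The functions below are terms of Hoeffding's decomposition [12], and the cyclic ones are continuous versions of Saari's Condorcet components [20]. The geometric step is related to the convex position of random points in high dimension [1].

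In Sections 3.1–3.4, constants may depend on $r$, and $m$ is sufficiently large. "With high probability" means with probability $1-O(m^{-2})$.

### 3.1 Cyclic Components

Call a function on $[0,1]^2$ *cyclic* if it is antisymmetric and its integral in either variable is zero. Cyclic functions of different unordered pairs of coordinates are orthogonal to each other, and to all functions of one coordinate.

We need two cyclic functions. The first is
$$\kappa(u,v)=\operatorname{sign}(v-u)-2(v-u).$$
With $\lambda(u)=1-2u$ we have $\|\kappa\|^2=\|\lambda\|^2=1/3$ and
$$\operatorname{sign}(v-u)=\lambda(u)-\lambda(v)+\kappa(u,v).\tag{1}$$
For the second, let $\Lambda_i=[i/m,(i+1)/m)$ for $i=0,1,2$, with indices read modulo 3. Let $g$ equal $m/\sqrt6$ on each $\Lambda_i\times\Lambda_{i+1}$, equal $-m/\sqrt6$ on each $\Lambda_{i+1}\times\Lambda_i$, and vanish elsewhere. Then $\|g\|=1$ and $\int|g|=\sqrt6/m$.

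**Lemma 1.** *A cyclic function of $(U_c,U_e)$ is orthogonal to $\mathbf 1_{S,d,h}$ unless $c,e\in S$ and $d\in\{c,e\}$. The inner products for $d=c$ and $d=e$ are opposite. For distinct $c,e\in S$,*

1. $\langle\mathbf 1_{S,c,h},\kappa(U_c,U_e)\rangle=\dfrac{h(k-h)}{k(k^2-1)}\le\dfrac h{k^2}$;
2. $\beta_k:=\langle\mathbf 1_{S,c,1},g(U_c,U_e)\rangle=\Theta(1/m)$;
3. $|\langle\mathbf 1_{S,c,h},g(U_c,U_e)\rangle|=O(1/(mh))$ *for $h\ge2$.*

*Proof.* If $c$ or $e$ is outside $S$, integrate out its coordinate. Otherwise exchange $U_c$ and $U_e$. This proves the first two assertions.

Given that $c$ and $e$ have ranks $i$ and $i'$ in $S$, the mean of $U_e-U_c$ is $(i'-i)/(k+1)$. Averaging over $i'\ne i$, the conditional mean of $\kappa(U_c,U_e)$ is $(k+1-2i)/(k^2-1)$. Summing over $i\le h$ and dividing by $k$ gives item 1.

For item 2, integrate $(1-u)^{k-2}g(u,v)$ over $u<v$. The two parts with $u\in\Lambda_0$ cancel, leaving
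$$\beta_k=\frac1{\sqrt6}\int_{1/m}^{2/m}(1-u)^{k-2}\,du=\Theta(1/m).$$

For item 3, replace the indicator by its complement, which only changes the sign. Suppose $g(U_c,U_e)\neq0$ and $c$ is not among the first $h$. Then at least $h-1$ of the other $k-2$ coordinates are below $3/m$. By Markov's inequality this has probability at most $3/(h-1)$. Multiply by $\int|g|$. ∎

### 3.2 A Rule for Each Candidate

We work in the Gaussian model until Section 3.4. For $j\in I$, let $\varphi_j$ be the function $2^j\mathbf 1_{[0,u_j]}$ minus its orthogonal projection onto the affine functions on $[0,1]$. This projection has squared norm at most $4u_j$.

The functions $2^j\mathbf 1_{[0,u_j]}$ have Gram matrix $(2^{-|i-j|})$, whose eigenvalues lie in $[1/3,3]$. Since $\sum_ju_j=o(1)$, the Gram matrix of the $\varphi_j$ has eigenvalues in $[1/4,3]$.

The *signature* of $c$ is the vector $x_c=(\xi(\varphi_j(U_c)))_{j\in I}$. The signatures are independent centered Gaussian vectors, with this Gram matrix as covariance. We choose constants $A$ and $\delta$ so that the following hold with high probability.

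- **(S1)** $\|x_c\|^2\le A^2L/(4r)$ for all $c$.
- **(S2)** For all $c\ne e$, fewer than $L/4$ indices $j$ satisfy $|x_c(j)-x_e(j)|<\delta$.

Since $L=\Theta(\log m)$, the chi-square tail bound gives (S1) for large $A$. For (S2), the joint density of any set of coordinates of $x_c-x_e$ is at most 1. A given pair therefore fails with probability at most $2^L(2\delta)^{L/4}$, which is below $m^{-4}$ for small $\delta$.

Fix a constant $0<\theta\le2\,\mathbb E\max(0,-A-G/2)$, where $G$ is standard normal, and put
$$\psi(y)=\sqrt{\theta^2+(y+A)^2}-(y+A).$$
Then $-2<\psi'<0$, $\psi''>0$, $\psi(-A)=\theta$, and $\psi(y)\ge2\max(0,-A-y)$. Define
$$J=\{j\in I:|x_p(j)|\le A\text{ for all }p\in K\},\qquad\Psi(x)=\sum_{j\in J}\psi(x(j)).$$
Let $\mu$ be the mean of $\Psi(x_c)$ for $c\notin K$, conditional on $J$. Fix constants
$$0<\tau\le\frac{\delta^2}{40}\min_{|y|\le A+\delta}\psi''(y),\qquad Q=\lceil A/\tau\rceil.$$
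Let $w_c$ be the vector $-\nabla\Psi(x_c)$ with each coordinate rounded up to a multiple of $1/Q$. These weights are allowed in (R2).

We partition $C\setminus K$ into three classes:

- the *weak* candidates $W$, with $\Psi(x_c)>\mu+\tau L$;
- the *typical* candidates $T$, with $|\Psi(x_c)-\mu|\le\tau L$;
- the *strong* candidates $Z$, with $\Psi(x_c)<\mu-\tau L$.

**Lemma 2.** *There is a constant $\gamma>0$ such that, with high probability, $|W|+|Z|\le m^{1-\gamma}$, $\Psi(x_p)\le\mu$ for all $p\in K$, and*
$$\langle w_c,x_e-x_c\rangle\ge\Psi(x_c)-\Psi(x_e)+4\tau L\qquad\text{for all }c\ne e.\tag{2}$$

*Proof.* Condition on the signatures of $K$. The function $\Psi$ is $2\sqrt L$-Lipschitz. By Gaussian concentration, each other candidate is independently non-typical with probability at most $2e^{-\tau^2L/24}$. This is at most $m^{-2\gamma}$ for some constant $0<\gamma<1/4$. Hoeffding's inequality gives the first claim.

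Each coordinate of a signature has variance at least $1/4$, so $\mathbb E\psi(x_c(j))\ge\theta$. Hence $\Psi(x_p)\le\theta|J|\le\mu$ for $p\in K$.

For (2), note that
$$\langle-\nabla\Psi(x_c),x_e-x_c\rangle=\Psi(x_c)-\Psi(x_e)+\sum_{j\in J}\Delta_j,$$
where, by convexity,
$$\Delta_j=\psi(x_e(j))-\psi(x_c(j))-\psi'(x_c(j))\big(x_e(j)-x_c(j)\big)\ge0 .$$
By (S1), at most $L/4$ indices are outside $J$, and at most $L/4$ have $|x_c(j)|>A$. With (S2), this leaves at least $L/4$ indices $j\in J$ for which $|x_c(j)|\le A$ and $|x_e(j)-x_c(j)|\ge\delta$. Each of them has $\Delta_j\ge20\tau$, so the sum is at least $5\tau L$. Rounding the weights costs at most $\|x_e-x_c\|_1/Q\le AL/Q\le\tau L$. ∎

### 3.3 Control in the Gaussian Model

Put $b_c=\sqrt3\,\xi(\lambda(U_c))$ for all $c$, and $a_{pq}=\sqrt3\,\xi(\kappa(U_p,U_q))$ for all pairs $\{p,q\}$ that meet $K$. Apart from the relation $a_{pq}=-a_{qp}$, these are independent standard normal variables. They are also independent of the signatures. By (1), the normalized majority margin of $p$ over $q$ is
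$$M(p,q)=(b_p-b_q+a_{pq})/\sqrt3 .$$
Call $q\notin K$ *harmless* if
$$M(p,q)\ge1\quad\text{and}\quad M(p,q)+\sum_{p'\in K\setminus\{p\}}M(p,p')\ge1\qquad\text{for all }p\in K.\tag{3}$$

**Lemma 3.** *Except with probability $O(\varepsilon_m)$, at least $m^{1/3}$ typical candidates are harmless.*

*Proof.* Condition on the variables that involve only members of $K$.

Suppose $K=\{p\}$. Except with probability $m^{-5/4}$ we have $b_p\ge-\sqrt{2.5\ln m}$. Since $a_{pq}-b_q$ has variance 2, each $q$ is then harmless with probability at least $m^{-5/8-o(1)}$.

Suppose $r\ge2$. Except with probability $O(\varepsilon_m)$, all $|b_p|$ and $|a_{pp'}|$ with $p,p'\in K$ are at most $\sqrt{\ln m}/(4r)$. Then $q$ is harmless whenever $b_q\le-\sqrt{\ln m}$ and $a_{pq}\ge0$ for all $p\in K$. This has probability $m^{-1/2-o(1)}$.

In both cases, being typical is independent of being harmless and has probability $1-o(1)$. Different candidates are independent. The expected number with both properties is at least $m^{3/8-o(1)}$, and a Chernoff bound finishes the proof. ∎

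**The plan.** First reveal all the variables $x_c$, $b_c$ and $a_{pq}$. They determine $W$, $T$, $Z$ and the harmless candidates. Let $P$ consist of the first $\lceil m^{1/3}\rceil$ harmless typical candidates in a fixed order of $C$. If there are too few, the plan gives up.

Next, for $q\in T$, reveal
$$\eta_q=\xi(g_q),\qquad\text{where }g_q=|Z|^{-1/2}\sum_{z\in Z}g(U_q,U_z).$$
The functions $g_q$ are orthonormal, and orthogonal to all functions revealed before. So the $\eta_q$ are conditionally independent standard normal variables. If $Z$ is empty, put $g_q=0$ and $\eta_q=0$.

The chair aims to eliminate the candidates in five stages:

1. the weak candidates, by decreasing $\Psi$;
2. the candidates $q\in T\setminus P$ with $\eta_q\le0$, in the fixed order;
3. the strong candidates, by decreasing $\Psi$;
4. the rest of $T\setminus P$, in the fixed order;
5. the candidates in $P$.

In Stages 1–4, the round intended for $c$ uses the rule (R2) with weights $w_c$. We set $w_0=1$ in Stage 3 and $w_0=0$ in the other stages. Stage 5 uses Borda.

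All sets $S$ in Stages 1–4 have size at least $m^{1/3}$. They are determined by the revealed variables alone. This lets us estimate the scores along the plan without a union bound over all subsets of $C$.

**Lemma 4.** *With high probability the following holds for every planned round of Stages 1–4. Let $S$ be its set of candidates, let $c$ be its intended loser, and let $e\in S\setminus\{c\}$. For all $j\in I$,*
$$2^j\,\xi(D^{h_j}_{S,e,c})=x_e(j)-x_c(j)+O(m^{-1/24}\sqrt{\log m}).\tag{4}$$
*In Stage 3, moreover,*
$$\lceil\sqrt m\rceil\,\xi(D^1_{S,e,c})\ge\begin{cases}-O(\sqrt{\log m})&\text{if }e\in Z,\\ m^{\gamma/3}&\text{if }e\notin Z.\end{cases}\tag{5}$$

*Proof.* Condition on all revealed variables. We may assume the following, all of which hold with high probability:

- (S1) and the conclusions of Lemma 2 hold.
- All $b_d$, $a_{pq}$ and $\eta_q$ are $O(\sqrt{\log m})$ in absolute value.
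- If $Z\neq\emptyset$, then at least $m/3$ of the $\eta_q$ are positive, and the positive ones sum to at least $m/4$.

Let $f$ be a function that changes sign when $U_c$ and $U_e$ are exchanged. Decompose it orthogonally as $f=f_1+f_\kappa+f_g+f_\perp$. The first three terms are its projections onto the spans of the revealed one-variable functions, the revealed copies of $\kappa$, and the functions $g_q$, respectively.

By antisymmetry, $f$ is orthogonal to every function of a single coordinate other than $U_c$ and $U_e$. So $f_1$ involves only these two coordinates. In an orthonormal basis, the revealed one-variable values of $c$ and $e$ form a vector of length $O(\sqrt{\log m})$.

The variable $\xi(f_\perp)$ is conditionally centered normal, with variance at most $\|f\|^2$. We will consider only polynomially many functions $f$, all determined by the revealed variables. Hence, with high probability, they all satisfy
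$$|\xi(f_1)|+|\xi(f_\perp)|=O(\|f\|\sqrt{\log m}).\tag{6}$$

To prove (4), take $f=2^jD^{h_j}_{S,e,c}-\varphi_j(U_e)+\varphi_j(U_c)$. The first $h_j$ members of $S$ and the members with $U_d\le u_j$ form nested sets. By symmetry among the members of $S$,
$$\big\|\mathbf 1_{S,c,h_j}-\mathbf 1_{[0,u_j]}(U_c)\big\|^2=\frac{\mathbb E\,|\mathrm{Bin}(k,u_j)-h_j|}{k}\le\frac{\sqrt{ku_j}+1}{k}.$$
We have $4^j=1/u_j$ and $ku_j\ge m^{1/6}$. The affine projection removed in the definition of $\varphi_j$ has norm at most $2m^{-1/24}$. Therefore $\|f\|=O(m^{-1/24})$.

By Lemma 1, only pairs inside $S$ that contain $c$ or $e$ contribute to $f_\kappa$ and $f_g$. There are at most $2k$ such pairs. Items 1 and 3 of that lemma give
$$|\xi(f_\kappa)|=O\Big(\frac{2^jh_j}{k}\sqrt{\log m}\Big)=O(m^{-1/24}\sqrt{\log m}),$$
$$|\xi(f_g)|=O\Big(\frac{2^j}{h_j}\sqrt{\log m}\Big)=O(m^{-1/12}\sqrt{\log m}).$$
Together with (6), this proves (4).

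To prove (5), take $f=\lceil\sqrt m\rceil D^1_{S,e,c}$. In Stage 3 we have $k\ge m/3$. So $\|f\|=O(1)$, and Lemma 1 gives $\xi(f_\kappa)=o(1)$. The same lemma gives $\xi(f_g)=\lceil\sqrt m\rceil\,(\zeta_e-\zeta_c)$, where
$$\zeta_d=\frac{\beta_k}{\sqrt{|Z|}}\cdot\begin{cases}-\sum_{q\in S\cap T}\eta_q&\text{if }d\in Z,\\ |S\cap Z|\,\eta_d&\text{if }d\in T,\\ 0&\text{if }d\in K.\end{cases}$$
If $e\in Z$, then $\zeta_e=\zeta_c$, and (6) gives the first case of (5).

If $e\notin Z$, then $\lceil\sqrt m\rceil\,|\zeta_e|=O(\sqrt{\log m})$. On the other hand, Stage 2 ensures that
$$\sum_{q\in S\cap T}\eta_q\ge m/4-O(|P|\sqrt{\log m})\ge m/5 .$$
Hence $-\lceil\sqrt m\rceil\,\zeta_c=\Omega(\sqrt{m/|Z|})=\Omega(m^{\gamma/2})$. This gives the second case. ∎

The *constraints* of a plan are the functions $f$ that represent the following quantities as $\xi(f)$:

- the lead of $e$ over the intended loser $c$ under the selected rule, for each round of Stages 1–4 and each $e\in S\setminus\{c\}$;
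- the left sides of (3), for $q\in P$.

A plan that gives up has the single constraint $f=0$. Every plan has at most $m^2$ constraints, and each satisfies $|f|\le2\sqrt m$ pointwise.

**Lemma 5.** *Except with probability $O(\varepsilon_m)$, every constraint $f$ of the plan satisfies $\xi(f)\ge1$.*

*Proof.* Assume (S1) and the conclusions of Lemmas 2–4. The constraints from (3) hold by the choice of $P$. By (2) and (4), the lead of $e$ over $c$, without the $w_0$ term, is at least
$$\Psi(x_c)-\Psi(x_e)+4\tau L-o(1).$$

In Stage 1 we have $\Psi(x_c)\ge\Psi(x_e)$, including when $e\in K$. In Stages 2 and 4 we have $\Psi(x_c)\ge\mu-\tau L$ and $\Psi(x_e)\le\mu+\tau L$. In these three stages the lead is at least $2\tau L-o(1)$.

In Stage 3 we add (5). If $e\in Z$, then $\Psi(x_c)\ge\Psi(x_e)$, and the lead is at least $4\tau L-O(\sqrt{\log m})$. If $e\notin Z$, then $\Psi(x_c)-\Psi(x_e)\ge-2AL$ by (S1), and the lead is at least $m^{\gamma/3}-2AL$.

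Since $L=\Theta(\log m)$, all these bounds exceed 1 for large $m$. ∎

### 3.4 Control with Finitely Many Voters

*Proof of Theorem 1.* Suppose that $\xi_n(f)>0$ for all constraints of a plan. In Stages 1–4, the intended loser is then the unique candidate of lowest score. In Stage 5, as long as a member of $P$ remains, the margins of each $p\in K$ have a positive sum. So the plan elects $K$ under every tie-breaking. It remains to find such a plan.

Let $\mathcal B$ be the orthonormal family consisting of

- an orthonormal basis of the span of $\lambda(U_c)$ and the $\varphi_j(U_c)$, for each $c$;
- the function $\sqrt3\,\kappa$ on each unordered pair that meets $K$;
- the function $g$ on each other unordered pair.

It has at most $m^2$ members, each bounded by $m$ in absolute value. For a linear functional $\omega$, write $Y(\omega)=(\omega(f))_{f\in\mathcal B}$. The plan of Section 3.3 is a function of $Y(\xi)$, which we denote by $\pi(Y(\xi))$.

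For each vote, the algorithm draws $m$ uniform numbers, sorts them, and assigns them to the candidates in the order of that vote. This produces independent uniform vectors $U^{(i)}$ consistent with the votes. It computes $Y(\xi_n)$, draws a standard Gaussian vector $G$, and outputs
$$\pi\big(\sqrt{1-\sigma^2}\,Y(\xi_n)+\sigma G\big),\qquad\text{where }\sigma=m^{-2}.$$

Fix a smooth function $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,0]$ and equals 1 on $[1/2,\infty)$. Let $\omega$ range over the linear functionals on the finite-dimensional span of $\mathcal B$ and all possible constraints. Put
$$F(\omega)=\mathbb E_G\prod_f\chi(\omega(f)),$$
where $f$ ranges over the constraints of $\pi(\sqrt{1-\sigma^2}\,Y(\omega)+\sigma G)$. The algorithm succeeds with probability at least $\mathbb EF(\xi_n)$.

We first bound $\mathbb EF(\xi)$. Let $\xi'$ agree with $\xi$ on the orthogonal complement of $\mathcal B$, and let $Y(\xi')=\sqrt{1-\sigma^2}\,Y(\xi)+\sigma G$. Then $\xi'$ has the same law as $\xi$.

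With high probability, $\|Y(\xi')-Y(\xi)\|\le2\sigma m$. In that case every constraint satisfies $|\xi'(f)-\xi(f)|\le2\sigma m\|f\|\le1/2$. Applying Lemma 5 to $\xi'$ gives
$$\mathbb EF(\xi)\ge1-O(\varepsilon_m).$$

We now compare $\xi$ with $\xi_n$ by Lindeberg's replacement method (see [8]). Write $F$ as an integral over the argument of $\pi$, against its Gaussian density. Derivatives then fall only on this density and on the at most $m^2$ factors $\chi$. For every direction $\omega'$, uniformly in $\omega$ and $y$,
$$\Big|\frac{d^3}{dy^3}F(\omega+y\omega')\Big|=O\Big(\big(\|Y(\omega')\|/\sigma+m^2\max_f|\omega'(f)|\big)^3\Big).\tag{7}$$
The maximum is over all possible constraints, of which there are at most $2^mm^{O(1)}$.

The functional $\xi_n$ is a sum of $n$ independent terms, one for each voter. Each term has $\|Y(\omega')\|\le m^2/\sqrt n$ and $\max_f|\omega'(f)|\le2\sqrt{m/n}$.

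In law, $\xi$ is a sum of $n$ independent copies of $\xi/\sqrt n$. For such a copy, both $\|Y(\omega')\|$ and $\max_f|\omega'(f)|$ have third moment $O(m^3n^{-3/2})$. For the maximum this follows from Gaussian tails and a union bound. So for either kind of term, the right side of (7) has expectation $O(m^{12}n^{-3/2})$.

Replace the terms one at a time, using a second-order Taylor expansion. The two kinds have the same mean and covariance, so only the remainders contribute. This gives
$$|\mathbb EF(\xi_n)-\mathbb EF(\xi)|=O(m^{12}/\sqrt n)=O(m^{-3/2}).$$
The failure probability is thus $O(\varepsilon_m)$. For $r=1$, a union bound over the $m$ candidates gives the last assertion of the theorem.

We described the algorithm with real arithmetic, but inverse-polynomial accuracy suffices. The inequalities involving $\Psi$ and $M$ are all used with slack, and with high probability no Gaussian variable $\eta_q$ lies within $m^{-3}$ of zero. So the algorithm runs in polynomial time. ∎

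### 3.5 Complexity in the Worst Case

**Theorem 2.** *IECSR with $|K|=1$ is NP-hard under bounded-error randomized polynomial-time reductions, for any set of scoring rules that contains (R3). In particular, this holds for $R_{m,Q}$ and for the set of all scoring rules.*

*Proof.* The Baldwin rule uses Borda in every round. Deciding whether a candidate $p$ wins it under some tie-breaking is NP-complete [14, Theorem 5], [6, Theorem 6.8]. Take an instance with $n_0$ votes and majority margins $M_0(c,e)$. Its Borda losers in $S$ are the minimizers of the integer $B_S(c)=\sum_{e\in S}M_0(c,e)$.

In the spirit of McGarvey [15], we encode these margins in new votes. Number the candidates $1,\dots,m$ with $p=m$. Put $t_c=c/(5m)$, $\nu(u)=6u^2-6u+1$ and $\epsilon=1/(n_0m^2)$. Draw $U$ from the density
$$1+\epsilon\Big[\sum_{c<e}M_0(c,e)\,\kappa(U_c,U_e)+\frac1{2m}\sum_c\big(t_c^2\lambda(U_c)-2t_c\nu(U_c)\big)\Big].$$
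This density takes values in $[0,2]$, so it can be sampled by rejection.

The $i$-th smallest of $k$ uniform numbers has first moment $i/(k+1)$ and second moment $i(i+1)/((k+1)(k+2))$. Summing over $i\le h$ gives
$$\langle\mathbf 1_{S,c,h},\lambda(U_c)\rangle=\frac{h(k-h)}{k(k+1)},\qquad\langle\mathbf 1_{S,c,h},\nu(U_c)\rangle=\frac{h(k-h)}{k(k+1)}\cdot\frac{k-2h}{k+2}.$$
The indicators of the members of $S$ sum to $h$. So for the indicator of any other member, these inner products are multiplied by $-1/(k-1)$. With Lemma 1, the probability that $c$ is among the first $h$ members of $S$ equals a term independent of $c$, plus
$$\epsilon\,\frac{h(k-h)}{k^2-1}\Big[\frac{B_S(c)}k+\frac1{2m}\Big(t_c^2-2t_c\,\frac{k-2h}{k+2}\Big)\Big].$$
The expression in round brackets has absolute value below $1/2$. This has three consequences for the expected scores.

- (a) If $B_S(e)>B_S(c)$, then $e$ leads $c$ under every $h$-approval with $1\le h<k$.
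- (b) If $B_S(e)=B_S(c)$, $e\ne c$ and $k\ge3$, then $e$ leads $c$ under (R3) with $t=t_c$. The lead is a positive multiple of $(t_e-t_c)^2$.
- (c) If $S=\{p,c\}$ and $B_S(p)=B_S(c)$, then $p$ leads $c$.

All these leads are at least $1/\mathrm{poly}(m,n_0)$. Let $V$ consist of polynomially many independent sampled votes. By Hoeffding's inequality and a union bound over the at most $2^mm^2$ triples $(S,c,h)$, statements (a)–(c) hold for $V$ with probability at least $2/3$. Assume that they do. We claim that $p$ can win the Baldwin instance if and only if the chair can elect $p$ in $(C,V)$.

"$\Longrightarrow$": Follow a Baldwin elimination order that ends with $p$. To eliminate $c$, select (R3) with $t=t_c$. By (a)–(c), $c$ is the unique loser of that round.

"$\Longleftarrow$": Up to a constant, every scoring vector is a nonzero nonnegative combination of approval vectors. By (a), every rule therefore eliminates a minimizer of $B_S$. So any elimination order that ends with $p$ is a Baldwin elimination order of the original instance. ∎

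## 4 Conclusion

We studied control by selecting rules in iterative elections. The problem is NP-hard under randomized reductions. Under impartial culture with many candidates and $n\ge m^{27}$ voters, however, this hardness gives almost no protection. With probability tending to one, a chair who has seen the votes can efficiently elect any candidate from a fixed, polynomial-size set of rules. If she must announce the rules before seeing the votes, symmetry shows that she elects a given candidate with probability at most $1/m$.

Theorem 1 is asymptotic. Its constants are very large, so it gives no estimate for elections of practical size, and we did not optimize the exponent 27. It would be interesting to find the least number of voters for which the theorem holds. It is also open whether a much smaller set of rules suffices, such as the $h$-approval rules alone, or only plurality, veto and Borda.
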